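\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\sol}{\mathsf{sol}}
\newcommand{\cnt}{\mathsf{cnt}}
\newcommand{\thresh}{\mathsf{thresh}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Leading Constant in Black-Box\\ Approximate Model Counting at Small Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model counter $\mathsf{ApproxMC}$ runs a core counter $t$ times with an enumeration threshold $\thresh$ and returns the median. Lei, Takisaka, Peng and Xiao minimized $t\times\thresh$ within the standard correctness argument. We show that their optimum is at least $(100/3-o(1))\eps^{-2}\ln(1/\delta)$ as $\delta\to0$, and we improve on it in two ways.

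First, we replace the median by a product of scores, keeping the SAT procedure of the core counter. For $\eps\le1$ this gives $t\times\thresh\le(4+O(\sqrt\eps))\eps^{-2}\ln(\sqrt2/\delta)$. At their two benchmark settings it lowers this objective from $676$ to $175$ and from $2119$ to $440$.

Second, let $z_\delta\sim\sqrt{2\ln(1/\delta)}$ be the two-sided Gaussian quantile. For $\eps\le1$ and $\delta\le1/2$, we give a counter based on XOR constraints that makes at most $(1+O(\sqrt\eps))z_\delta^2/\eps^2+O(\log n)$ SAT calls on every run, where $n$ is the number of variables. Every counter that accesses the formula only by asking for a solution in a chosen set of assignments needs $z_\delta^2/\eps^2-2$ calls, even in expectation, once $n\ge22+6\log_2(1/(\eps^2\delta))$. The leading term is therefore optimal in this model as $\eps\to0$, uniformly in $\delta$.
\end{abstract}

\section{Introduction}\label{sec:intro}
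\emph{Model counting} asks for the number $N$ of satisfying assignments of a formula $F$ on $n$ variables. The problem is $\#\mathsf P$-complete~\cite{Val}, so one often settles for a \emph{Probably Approximately Correct} (PAC) answer. Such an answer lies between $N/(1+\eps)$ and $(1+\eps)N$ with probability at least $1-\delta$.

The standard PAC counter is $\mathsf{ApproxMC}$~\cite{CMV13,CMV16,YM}. Its \emph{core counter} adds random XOR constraints to $F$ until fewer than $\thresh$ solutions survive. It lists the survivors with a SAT solver and rescales their number. The final answer is the median of $t$ such estimates. Each core run makes $O(\thresh\cdot\log n)$ SAT calls, so $t\times\thresh$ is a natural measure of cost.

Lei, Takisaka, Peng and Xiao~\cite{LTPX} proved a soundness theorem that covers a whole family of parameter values, and reduced the minimization of $t\times\thresh$ over this family to a two-dimensional search. Their counter, $\mathsf{FlexMC}$, ran $1.65$ to $2.46$ times faster than $\mathsf{ApproxMC6}$~\cite{YM} in their experiments. To our knowledge it has the smallest proven value of the objective for $\eps\le1$. (The variant $\mathsf{ApproxMC7}$~\cite{PMY} requires $\eps>1$.)

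\paragraph{The remaining problem: the cost of the PAC guarantee.}
$\mathsf{FlexMC}$ is optimal for one estimator and one method of proof. This leaves open how much a different estimator could save, and how many SAT calls are necessary.

\paragraph{Contribution.}
Let $z_\delta$ be the number such that a standard Gaussian exceeds $z_\delta$ in absolute value with probability $\delta$. We prove three results.
\begin{itemize}
\item \emph{A stronger soundness theorem for the same core.} The counter $\mathsf{ScoreMC}$ uses the SAT procedure and the hash assumptions of~\cite{LTPX}, but combines the runs differently (Theorem~\ref{thm:sound}). At the two settings used in~\cite{LTPX}, its objective is smaller than that of $\mathsf{FlexMC}$ by factors above $3.8$ and $4.8$ (Proposition~\ref{prop:numbers}).
\item \emph{An upper bound on all SAT calls.} For $\eps\le1$ and $\delta\le1/2$, the counter $\mathsf{PoolMC}$ makes at most
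\[
(1+O(\sqrt\eps))\,z_\delta^2/\eps^2+O(\log n)
\]
calls on every run (Theorem~\ref{thm:pool}). Each call is on $F$ with XOR constraints and blocking clauses. The bound includes the search for the right number of constraints.
\item \emph{A lower bound with the same leading term.} In the same range, and for $n\ge22+6\log_2(1/(\eps^2\delta))$, every black-box counter needs $z_\delta^2/\eps^2-2$ calls in expectation (Theorem~\ref{thm:lower}). The model, defined in \S\ref{sec:prelim}, allows arbitrary constraints on one copy of $F$.
\end{itemize}
Table~\ref{tab:constants} compares the constants. The parameters of $\mathsf{ScoreMC}$ are explicit. The result on $\mathsf{PoolMC}$ is asymptotic, and its hidden constants are large. We have not run experiments and make no claim about solver time.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|l|}\hline
Counter & Quantity & Coefficient & Reference\\\hline
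$\mathsf{FlexMC}$~\cite{LTPX} & $t\times\thresh$ & $\ge100/3$ & Proposition~\ref{prop:flex}\\
$\mathsf{ScoreMC}$ & $t\times\thresh$ & $\le4$ & Corollary~\ref{cor:closed}\\
$\mathsf{PoolMC}$ & SAT calls, up to $+O(\log n)$ & $\le2$ & Theorem~\ref{thm:pool}\\
any black-box counter & SAT calls, $n$ as above & $\ge2$ & Theorem~\ref{thm:lower}\\\hline
\end{tabular}
\caption{The coefficient of $\eps^{-2}\ln(1/\delta)$ as $\eps,\delta\to0$.}\label{tab:constants}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
Let $n\ge2$, let $\sol(F)\subseteq\{0,1\}^n$ be the set of solutions of $F$, and let $N=|\sol(F)|$. A counter is \emph{$(\eps,\delta)$-correct} if it gives a PAC answer on every $F$. We write $x_+=\max\{x,0\}$ and treat arithmetic on real numbers as exact.

Let $\phi$ and $\tail$ be the density and the upper tail of the standard Gaussian, so that $2\tail(z_\delta)=\delta$. For $\delta\le1/2$ we have $z_\delta>2/3$ and $z_\delta^2=\Theta(\ln(1/\delta))$. As $\delta\to0$ we have $z_\delta^2\sim2\ln(1/\delta)$. The function $e^{x^2/2}\tail(x)=\int_0^\infty e^{-xs}\phi(s)\,ds$ is decreasing, and hence
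\begin{equation}\label{eq:gauss}
\tail(x)\le e^{-(x^2-y^2)/2}\,\tail(y)\qquad(x\ge y\ge0).
\end{equation}

\paragraph{Cells.}
A random hash function and a random target string define nested \emph{cells} $\{0,1\}^n=H_0\supseteq H_1\supseteq\dots\supseteq H_n$. We call $j$ the \emph{level} of $H_j$ and put $\cnt_j=|\sol(F)\cap H_j|$. As in~\cite{LTPX}, we assume
\begin{equation}\label{eq:moments}
\E[\cnt_j]=2^{-j}N,\qquad \Var[\cnt_j]\le\E[\cnt_j].
\end{equation}
Section~\ref{sec:sound} needs nothing more. Section~\ref{sec:optimum} uses the usual XOR cells $\{x:Ax=v\}$, where $A\in\mathbb F_2^{j\times n}$ and $v\in\mathbb F_2^j$ are uniform and $j\ge0$ is arbitrary. Any three distinct points of $\mathbb F_2^n$ are affinely independent. So the events that individual points lie in an XOR cell are $3$-wise independent, each with probability $2^{-j}$. In particular, \eqref{eq:moments} holds.

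\paragraph{The core counter.}
For an integer $K\ge1$, the routine $\mathsf{BoundedSAT}(F,K)$ lists $\min\{|\sol(F)|,K\}$ solutions. It spends one SAT call per solution, and one more if the list has fewer than $K$ entries. We abbreviate $\thresh$ to $K$. $\mathsf{ApproxMC}$ first checks whether $N<K$, and if so returns $N$. Otherwise each core run draws fresh nested cells. It either learns that $\cnt_n\ge K$, or finds the least $m$ with $\cnt_m<K$ and lists $\sol(F)\cap H_m$.

\paragraph{Black-box counters.}
We use Stockmeyer's query model with witnesses~\cite{Sto,CCKM}. A \emph{black-box counter} knows $n,\eps,\delta$ and learns about $F$ only through adaptive calls. A call names a set $A\subseteq\{0,1\}^n$. The solver returns an element of $\sol(F)\cap A$, or reports that there is none. The counter must be correct however the solver chooses its witnesses. $\mathsf{FlexMC}$ and both of our counters are of this kind.

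\section{Aggregation as a Design Problem}\label{sec:overview}
We enlarge the parameter decision problem of~\cite{LTPX} as follows.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{\textbf{Key Problem.} Given $(\eps,\delta)$, choose both the cells to enumerate and the rule that turns their counts into an answer, so that the counter is $(\eps,\delta)$-correct and makes as few SAT calls as possible.}}
\medskip

\noindent The median-based design loses in three places.
\begin{enumerate}
\item To compare the median with a candidate count, one keeps a single bit from each run. For a cell of mean size $u$, Cantelli's inequality bounds the error probability of this bit by $p=1/(1+\eps^2u)$. The resulting bound for the majority decays like $(4p(1-p))^{t/2}$. A real-valued score achieves $p^{t/2}$.
\item Mean cell sizes change by factors of two. A run may pay for $K$ solutions while its estimate rests on about $K/2$.
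\item Every run searches for its own level.
\end{enumerate}
Section~\ref{sec:sound} removes the first loss. Section~\ref{sec:optimum} removes all three and shows that the remaining leading term is necessary. All proofs are in the appendix.

\section{Scores and Soundness}\label{sec:sound}
\paragraph{Profiles.}
The \emph{profile} of a core run is the sequence $Y_j=\min\{\cnt_j,K\}$ for $0\le j\le n$. It costs no further SAT calls. If $\cnt_n\ge K$, every entry is $K$. Otherwise $Y_j=K$ for $j<m$, and for $j\ge m$ we obtain $Y_j$ by evaluating the hash function on the listed solutions.

\paragraph{Scores.}
A \emph{parameter assignment} consists of an integer $K\ge1$, numbers $u_0\in(1/2,K]$, $w>0$ and $\rho\in(0,1)$, and two real functions $a,\alpha$ on $[u_0,2u_0]$. Put $b=a+w$ and $\beta=\rho w-\alpha$. The \emph{score} of an observed count $y$ against a hypothetical mean $u$ is
\[
g_u(y)=\frac1w\left(\beta(u)+\frac{(y-a(u))_+^2}{\alpha(u)}\right).
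\]
A large score is evidence that the true mean exceeds $u$. For $b>0$ and $\nu\ge0$, define
\[
D(b,\nu)=\begin{cases}(b-\nu)^2+\nu&\text{if }\nu\le b-1,\\ b^2/(1+\nu)&\text{otherwise.}\end{cases}
\]
The identity $(1+\nu)((b-\nu)^2+\nu)-b^2=\nu(b-\nu-1)^2$ shows that in both cases
\begin{equation}\label{eq:D}
D(b,\nu)\le(b-\nu)^2+\nu.
\end{equation}

\begin{definition}[soundness conditions]\label{def:valid}
An assignment is \emph{$\eps$-valid} if the following hold on $[u_0,2u_0]$:
\begin{itemize}
\item[$\varphi_1$:] $a$ and $\alpha$ are nondecreasing, $\alpha$ and $\beta$ are positive, and $0<b\le K$;
\item[$\varphi_2$:] $(u-a(u))^2+u\le\alpha(u)^2$;
\item[$\varphi_3$:] $D\bigl(b(u),(1+\eps)^2u\bigr)\le\beta(u)^2$.
\end{itemize}
\end{definition}

\begin{lemma}[score bounds]\label{lem:score}
For an $\eps$-valid assignment, $g_u(y)$ is positive, nondecreasing in $y$, and nonincreasing in $u$. Let $X\ge0$ have mean $\nu$ and variance at most $\nu$, and let $Y=\min\{X,K\}$. Then, for $u\in[u_0,2u_0]$,
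\[
\E[g_u(Y)]\le\rho\quad\text{if }\nu=u,\qquad\qquad \E[1/g_u(Y)]\le\rho\quad\text{if }\nu\ge(1+\eps)^2u.
\]
\end{lemma}

\paragraph{The counter.}
For a real candidate $M\in[K,2^n]$, let $j(M)$ be the integer for which $u(M):=2^{-j(M)}M$ lies in $[u_0,2u_0)$. Since $1/2<u_0\le K$, we have $0\le j(M)\le n$. Given $t$ profiles $(Y_{i,j})_j$, define
\[
G(M)=\prod_{i=1}^t g_{u(M)}\bigl(Y_{i,j(M)}\bigr).
\]
Algorithm~\ref{alg:score} finds the least candidate that the scores do not reject. Among candidates with the same level, $G$ is nonincreasing. So the search can scan the levels and then bisect within one of them, using $O(n)$ evaluations of $G$.

\begin{algorithm}[ht]
\caption{$\mathsf{ScoreMC}$, for a given parameter assignment and $t$}\label{alg:score}
\begin{algorithmic}[1]
\State If $\mathsf{BoundedSAT}(F,K)$ finds fewer than $K$ solutions, return their number.
\State Perform $t$ independent core runs with threshold $K$ and record their profiles.
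\State Draw $\tau$ uniformly from $(0,\sqrt2)$.
\State Let $\widehat M$ be the least integer $M\in[K,2^n]$ with $G(M)\le\tau$, or $2^n$ if there is none.
\State \Return $(1+\eps)\widehat M$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[soundness of $\mathsf{ScoreMC}$]\label{thm:sound}
Let $\eps>0$, let the assignment be $\eps$-valid, and let the nested cells satisfy~\eqref{eq:moments}. For every $F$ and $t\ge1$, the output of Algorithm~\ref{alg:score} lies outside $[N/(1+\eps),(1+\eps)N]$ with probability at most $\sqrt2\,\rho^t$.
\end{theorem}

The soundness conditions have a family of solutions in closed form.

\begin{corollary}[explicit parameters]\label{cor:closed}
Let $\eps\in(0,1]$, $\delta\in(0,1)$ and $\eps^2/2<q\le1$. There is an $\eps$-valid assignment with $u_0=q/\eps^2$ and $\rho=(1+q)^{-1/2}$ for which $\mathsf{ScoreMC}$ is $(\eps,\delta)$-correct with
\[
\thresh=\left\lceil(1+\eps)\Bigl(\frac{2q}{\eps^2}+\frac{1+q}{\eps}\Bigr)\right\rceil,\qquad t=\left\lceil\frac{\ln(2/\delta^2)}{\ln(1+q)}\right\rceil.
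\]
The choice $q=\sqrt\eps$ gives $t\times\thresh\le(4+O(\sqrt\eps))\,\eps^{-2}\ln(\sqrt2/\delta)$.
\end{corollary}

\section{Determining the Optimum in Two Steps}\label{sec:optimum}
We now count every SAT call, including those spent on locating the level.

\subsection{Pooling Small Cells}
We first locate $N$ up to a constant factor, and do so only once.

\begin{lemma}[locating the level]\label{lem:locate}
Let $N\ge1$ and $0<\delta'<1/2$. There is a procedure $\mathsf{Locate}(F,\delta')$ that makes $O(\log n+\log(1/\delta'))$ SAT calls on XOR cells. With probability at least $1-\delta'$, it returns an integer $j$ with $1/3\le2^{-j}N\le4$.
\end{lemma}

Algorithm~\ref{alg:pool} then enumerates independent cells of mean size $\mu=\Theta(\eps^{-1/2})$ until it has found $k$ solutions in total. It estimates $N$ from the number of cells used. The size $\mu$ balances two losses. A cell can cost one unsatisfiable call, which is a relative overhead of $1/\mu$. Larger cells can have heavier tails, but $3$-wise independence limits the loss relative to Gaussian behavior to $O(\eps\mu)$.

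\begin{algorithm}[ht]
\caption{$\mathsf{PoolMC}(F,\eps,\delta)$, with absolute constants $C_1$ and $\eps_0$}\label{alg:pool}
\begin{algorithmic}[1]
\State $\eps\gets\min\{\eps,\eps_0\}$; \ $B\gets\lceil1/\eps\rceil$; \ $s\gets\lceil\log_2(3/\sqrt\eps)\rceil$.
\State $k\gets\lceil(1+C_1\sqrt\eps)z_\delta^2/\eps^2\rceil$; \ $T_{\max}\gets\lceil2k\sqrt\eps\rceil$.
\State If $\mathsf{BoundedSAT}(F,B)$ finds fewer than $B$ solutions, return their number.
\State $j\gets\mathsf{Locate}(F,\sqrt\eps\,\delta)$; \ $m\gets\max\{j-s,0\}$; \ $T\gets0$.
\Repeat
\State $T\gets T+1$; \ draw a fresh XOR cell $H$ of level $m$.
\State $Y_T\gets|\mathsf{BoundedSAT}(F\wedge H,B)|$.
\Until{$Y_1+\dots+Y_T\ge k$ or $T=T_{\max}$}
\State \Return $2^mk/T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[upper bound]\label{thm:pool}
There are absolute constants $C_1,\eps_0,C>0$ such that, for all $\eps\in(0,1]$ and $\delta\in(0,1/2]$, $\mathsf{PoolMC}$ is $(\eps,\delta)$-correct. On every run it makes at most
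\[
(1+C\sqrt\eps)\,\frac{z_\delta^2}{\eps^2}+C\log n
\]
SAT calls.
\end{theorem}

\subsection{A Matching Lower Bound}
The hard instance is a random set of unknown density. On such a set, $T$ calls can be simulated from $T$ exponential random variables whose rate encodes the density. Estimating that rate on a logarithmic scale is at least as hard as estimating a Gaussian mean.

\begin{theorem}[lower bound]\label{thm:lower}
Let $\eps>0$, $\delta\in(0,1)$, $\eta\in(0,1-\delta)$ and $n\ge10+6\log_2(1/\eta)$. Every $(\eps,\delta)$-correct black-box counter makes, on some formula with $n$ variables, at least
\[
\frac{z_{\delta+\eta}^2}{(\ln(1+\eps)+\eta)^2}-1
\]
calls in expectation. This holds even if the solver is guaranteed to return uniformly random witnesses. In particular, if $\eps\le1$, $\delta\le1/2$ and $n\ge22+6\log_2(1/(\eps^2\delta))$, then at least $z_\delta^2/\eps^2-2$ calls are needed.
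\end{theorem}

\paragraph{Answer to the Key Problem.}
Theorems~\ref{thm:pool} and~\ref{thm:lower} immediately give the following.

\begin{corollary}[the optimum]\label{cor:opt}
Let $\eps\to0$, and let $\delta\le1/2$ be fixed or vary with $\eps$. Suppose that $n\ge22+6\log_2(1/(\eps^2\delta))$ and $\log n=o(z_\delta^2/\eps^2)$. Then the optimal number of calls of an $(\eps,\delta)$-correct black-box counter on its worst input is $(1+o(1))z_\delta^2/\eps^2$. This holds whether calls are bounded on every run or in expectation, and XOR constraints with blocking clauses attain it.
\end{corollary}

\section{Comparison with $\mathsf{FlexMC}$}\label{sec:compare}
\paragraph{High confidence.}
We first bound the optimum of~\cite{LTPX} from below.

\begin{proposition}\label{prop:flex}
Let $\eps>0$ and $0<\delta<1/2$. For any parameters certified by the soundness theorem and the iteration rule of~\cite{LTPX}, the number $y=\eps^2\,t\times\thresh$ satisfies $0.03y+\ln y\ge\ln(1/\delta)$. Hence $t\times\thresh\ge(100/3-o(1))\eps^{-2}\ln(1/\delta)$ as $\delta\to0$, uniformly in $\eps$.
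\end{proposition}

Corollary~\ref{cor:closed} with $q=1$ gives $\thresh\le9/\eps^2$ and $t=\lceil\log_2(2/\delta^2)\rceil$. The resulting coefficient is at most $18/\ln2<26$. So for all sufficiently small $\delta$, $\mathsf{ScoreMC}$ has a smaller objective than $\mathsf{FlexMC}$ for every $\eps\le1$. As $\eps,\delta\to0$, the factor of improvement eventually exceeds $8$.

\paragraph{The benchmark settings.}
For a particular $\eps$, one can tune the assignment beyond the closed form. Appendix~\ref{app:numbers} gives two assignments that can be checked by hand.

\begin{proposition}\label{prop:numbers}
$\mathsf{ScoreMC}$ is $(0.8,0.001)$-correct for an assignment with $(t,\thresh)=(35,5)$, and $(0.4,0.001)$-correct for an assignment with $(t,\thresh)=(40,11)$.
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$\eps$ & $\mathsf{ApproxMC6}$ & $\mathsf{FlexMC}$ & $\mathsf{ScoreMC}$ & Gain over $\mathsf{FlexMC}$\\\hline
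$0.8$ & $19\times72=1368$ & $13\times52=676$ & $35\times5=175$ & $3.86$\\
$0.4$ & $37\times155=5735$ & $13\times163=2119$ & $40\times11=440$ & $4.82$\\\hline
\end{tabular}
\caption{The objective $t\times\thresh$ at $\delta=0.001$. The values for $\mathsf{ApproxMC6}$ and $\mathsf{FlexMC}$ are from~\cite{LTPX}.}\label{tab:numbers}
\end{table}

Table~\ref{tab:numbers} shows the comparison. $\mathsf{ScoreMC}$ uses more core runs than $\mathsf{FlexMC}$, each with a much smaller threshold. This changes the mix of satisfiable and unsatisfiable calls, so the effect on running time would have to be measured.

\section{Related Works}\label{sec:related}
Counting by hashing goes back to Stockmeyer~\cite{Sto}. The closest work to ours is~\cite{LTPX}, which builds on the rounding analysis of Yang and Meel~\cite{YM}. We take from it the objective $t\times\thresh$ and the practice of stating soundness for symbolic parameters. Achlioptas and Theodoropoulos~\cite{AT} also estimate model counts by accumulating solutions over independent cells, with the aim of using short XORs.

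Chakraborty, Chakraborty, Kumar and Meel~\cite{CCKM} showed that black-box counters need $\widetilde\Omega(\log n)$ calls for constant $\eps$ and $\delta$. The additive term in Theorem~\ref{thm:pool} is thus necessary up to $\log\log n$ factors. In group testing, where query sets are unrestricted, the order $O(\log n+\eps^{-2}\log(1/\delta))$ is known for $2^n$ items~\cite{FJOPS,Bsh}. Our upper bound adds the sharp constant and attains it with XOR cells. Bshouty et al.~\cite{Bsh} proved a lower bound of order $\eps^{-1}\log(1/\delta)$ and asked about $\eps^{-2}\log(1/\delta)$. Theorem~\ref{thm:lower} gives that order when the number of items exceeds a fixed polynomial in $1/(\eps\delta)$. The black-box restriction matters: one can reduce the number of calls by querying a conjunction of about $1/\eps$ copies of $F$ on disjoint variables~\cite{Sto}, and our lower bound does not cover such queries.

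Several of our tools come from statistics. Catoni~\cite{Cat} introduced soft scores for mean estimation under a variance bound. Huber~\cite{Hub2} used this approach to obtain the constant $2$ for relative approximation under bounded relative variance. Tests that bound the expectations of a score and of its reciprocal are treated in~\cite{GJN}. The rate $(1+\eps^2u_0)^{-1/2}$ in Corollary~\ref{cor:closed} is Nishiyama's sharp bound~\cite{Nis} on the Hellinger affinity of two laws with the relevant means and variances. Our threshold $\tau$ is an instance of the randomized Markov inequality~\cite{RM}. Stopping when a sum reaches a target is the rule of Dagum, Karp, Luby and Ross~\cite{DKLR}, and its connection with the Gamma law appears in~\cite{Hub1}. Lemma~\ref{lem:tail} uses Cram\'er's classical tilting method~\cite[Ch.~XVI]{Fel}.

\section{Conclusion}
Replacing the median lowers the certified cost of $\mathsf{ApproxMC}$ well below the optimum of~\cite{LTPX}. For small tolerance, and in the range of Corollary~\ref{cor:opt}, black-box counting takes $(1+o(1))z_\delta^2/\eps^2$ SAT calls. The optimal constant for XOR cells at a fixed $\eps$ remains open, as does the practical performance of $\mathsf{ScoreMC}$.

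\appendix
\section{Proofs for Section~\ref{sec:sound}}
Throughout this appendix, $r=1+\eps$.

\subsection{Proof of Lemma~\ref{lem:score}}
Positivity and monotonicity follow from $\varphi_1$, since $\beta=\rho w-\alpha$ is nonincreasing. Now fix $u$ and omit it from $a,b,\alpha,\beta$.

If $\nu=u$, then $\varphi_2$ gives $\E(Y-a)_+^2\le\E(X-a)^2\le(u-a)^2+u\le\alpha^2$. Hence $\E[g_u(Y)]\le(\beta+\alpha)/w=\rho$.

For the second bound, the Cauchy--Schwarz inequality gives, for every real $y$,
\[
\Bigl(\beta+\frac{(y-a)_+^2}{\alpha}\Bigr)\Bigl(\frac{(b-y)_+^2}{\beta}+\alpha\Bigr)\ge\bigl((b-y)_++(y-a)_+\bigr)^2\ge w^2.
\]
Since $b\le K$, we have $(b-Y)_+=(b-X)_+$. Therefore
\begin{equation}\label{eq:recip}
\E[1/g_u(Y)]\le\frac1w\Bigl(\alpha+\frac{\E(b-X)_+^2}{\beta}\Bigr).
\end{equation}
We claim that $\E(b-X)_+^2\le D(b,\nu)$. If $\nu\le b-1$, this follows from $\E(b-X)^2\le(b-\nu)^2+\nu$. Otherwise $b<1+\nu$, and $X\ge0$ implies $(b-X)_+\le b\,(1-X/(1+\nu))_+$. The claim then follows from
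\begin{equation}\label{eq:void}
\E\Bigl(1-\frac{X}{1+\nu}\Bigr)^2=\frac{1+\Var[X]}{(1+\nu)^2}\le\frac1{1+\nu}.
\end{equation}
Both branches of $D(b,\cdot)$ are decreasing on their ranges, and they agree at $\nu=b-1$. So for $\nu\ge r^2u$, condition $\varphi_3$ gives $D(b,\nu)\le\beta^2$. The right side of~\eqref{eq:recip} is then at most $\rho$.\qed

\subsection{Proof of Theorem~\ref{thm:sound}}
If $N<K$, the output is exact. Assume $N\ge K$.

\emph{Over-estimation.} If $r\widehat M>rN$, then the candidate $N$ was rejected, so $\tau<G(N)$. The count at level $j(N)$ has mean $u(N)$. By Lemma~\ref{lem:score} and independence of the runs, $\E[G(N)]\le\rho^t$. Thus over-estimation has probability at most $\rho^t/\sqrt2$.

\emph{Under-estimation.} Put $M^*=N/r^2$. Under-estimation means $\widehat M<M^*$. This is impossible if $M^*\le K$, so assume $M^*>K$ and write $j^*=j(M^*)$ and $u^*=u(M^*)$. If $j^*\ge1$, define also
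\[
G'=\prod_{i=1}^tg_{2u_0}(Y_{i,j^*-1}).
\]
Suppose that $\widehat M<M^*$. Then $\widehat M<2^n$, so $G(\widehat M)\le\tau$. There are two cases.
\begin{itemize}
\item If $j(\widehat M)=j^*$, then $u(\widehat M)<u^*$. Hence $G(M^*)\le G(\widehat M)\le\tau$.
\item If $j(\widehat M)<j^*$, then $Y_{i,j(\widehat M)}\ge Y_{i,j^*-1}$ because the cells are nested. Also $u(\widehat M)<2u_0$. Hence $G'\le G(\widehat M)\le\tau$.
\end{itemize}
The mean count at level $j^*$ is $r^2u^*$. At level $j^*-1$ it is $2r^2u^*\ge r^2\cdot2u_0$. By Lemma~\ref{lem:score}, both $\E[1/G(M^*)]$ and $\E[1/G']$ are at most $\rho^t$.

For a positive random variable $Z$ independent of $\tau$, the inequality $(1-y)_+\le1/(4y)$ gives
\[
\Pr[Z\le\tau]=\E\bigl(1-Z/\sqrt2\bigr)_+\le\tfrac{\sqrt2}{4}\,\E[1/Z].
\]
So the two cases together have probability at most $\rho^t/\sqrt2$. Adding the bound for over-estimation gives $\sqrt2\rho^t$.\qed

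\subsection{Proof of Corollary~\ref{cor:closed}}
With $u_0$, $\rho$ and $K=\thresh$ as stated, we have $1/2<u_0\le K$. Take
\[
w=\frac{(1+r)(1+q)}\eps,\qquad a(u)=ru-\frac{1+q}\eps,\qquad\alpha=\frac{\sqrt{1+q}}\eps.
\]
Then $\beta=r\alpha$, $b(u)=ru+r(1+q)/\eps$ and $K=\lceil b(2u_0)\rceil$. So $\varphi_1$ holds.

For $u\in[u_0,2u_0]$, the number $\xi=1+q-\eps^2u$ lies in $[0,1]$. We have $u-a(u)=\xi/\eps$ and $b(u)-r^2u=r\xi/\eps$. Hence
\[
(u-a(u))^2+u=\frac{\xi^2+\eps^2u}{\eps^2}\le\frac{\xi+\eps^2u}{\eps^2}=\alpha^2,
\]
which is $\varphi_2$. Multiplying by $r^2$ gives $(b(u)-r^2u)^2+r^2u\le\beta^2$, and $\varphi_3$ follows from~\eqref{eq:D}. The stated $t$ makes $\sqrt2\rho^t\le\delta$.

For $q=\sqrt\eps$ we have $K\le(1+O(\sqrt\eps))\,2q/\eps^2$ and $t\le(1+O(\sqrt\eps))\ln(2/\delta^2)/q$. Their product gives the last claim.\qed

\section{Proofs for Section~\ref{sec:optimum}}
\subsection{Proof of Lemma~\ref{lem:locate}}
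We use the following case of~\cite[Theorem~1.1]{GP}, with target $1/2$ and accuracy $1/6$. Suppose that $L$ coins have unknown nondecreasing heads probabilities $\pi_j$, the first below $1/2$ and the last above $1/2$. Then $O(\log L+\log(1/\delta'))$ flips suffice to find, with probability at least $1-\delta'$, an index $j$ such that $[\pi_j,\pi_{j+1}]$ meets $(1/3,2/3)$.

For $0\le j\le n+2$, let coin $j$ show heads when a fresh XOR cell of level $j$ contains no solution. A flip costs one SAT call. The probabilities $\pi_j$ are nondecreasing, and $\pi_0=0$. With $\mu_j=2^{-j}N$, Markov's inequality and~\eqref{eq:void} give
\[
1-\mu_j\le\pi_j\le\frac1{1+\mu_j}.
\]
In particular $\pi_{n+2}\ge3/4$. When the search succeeds, $\pi_j<2/3$ gives $\mu_j>1/3$, and $\pi_{j+1}>1/3$ gives $\mu_j=2\mu_{j+1}<4$.\qed

\subsection{A Tail Bound}
We need a Gaussian tail bound with small relative error, valid even when the variance is far below its upper bound.

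\begin{lemma}\label{lem:tail}
There are absolute constants $C_0,\gamma_0>0$ with the following property. Let $W_1,\dots,W_t$ be i.i.d.\ with mean zero, and let $Z$ be their sum. Suppose that $x\ge1/2$, $0<\gamma\le\gamma_0$, and
\[
\Var[Z]\le1,\qquad|W_1|\le2/x,\qquad t\,\E|W_1|^3\le\gamma/x.
\]
Then $\Pr[Z\ge x]\le e^{C_0\gamma x^2}\,\tail(x)$.
\end{lemma}

\begin{proof}
All implicit constants are absolute. Let $\sigma^2=\Var[Z]$ and $\Lambda(\theta)=\ln\E e^{\theta Z}$. Let $P_\theta$ be the measure with density $e^{\theta Z-\Lambda(\theta)}$. Under $P_\theta$ the $W_i$ are still i.i.d.

Let $0\le\theta\le20x$. Since $\E e^{\theta W_1}\ge1$, the tilted law of $W_1$ has density at most $e^{40}$ relative to its original law. So the third absolute central moments of the $W_i$ under $P_\theta$ sum to $O(\gamma/x)$. In particular $|\Lambda'''(\theta)|=O(\gamma/x)$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
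\Lambda(\theta)=\tfrac12\sigma^2\theta^2+O(\gamma x^2),\qquad\Lambda'(\theta)=\sigma^2\theta+O(\gamma x),\qquad\Lambda''(\theta)=\sigma^2+O(\gamma).
\end{equation}

Suppose first that $\sigma^2\le1/20$. Markov's inequality with $\theta=20x$ gives $\Pr[Z\ge x]\le e^{-10x^2+O(\gamma x^2)}$. This suffices, because $e^{-10x^2}\le\phi(3x)\le\phi(x+1)\le\tail(x)$ for $x\ge1/2$.

Now suppose that $\sigma^2>1/20$. Take $\theta=x/\sigma^2$ and $v=x/\sigma\in[x,5x]$. With $\psi(y)=e^{-\theta(y-x)}\mathbf 1[y\ge x]$, we have
\[
\Pr[Z\ge x]=e^{\Lambda(\theta)-\theta x}\,\E_\theta[\psi(Z)]=e^{-v^2/2+O(\gamma x^2)}\,\E_\theta[\psi(Z)].
\]
We apply the Berry--Esseen theorem~\cite[Ch.~XVI]{Fel}. It says that an i.i.d.\ sum with variance $V$, whose summands have third absolute central moments totalling $\kappa$, is within $O(\kappa/V^{3/2})$ in Kolmogorov distance of the Gaussian with the same mean and variance. Under $P_\theta$, the sum $Z$ has mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)$, and the latter is at least $1/40$ if $\gamma_0$ is small. By~\eqref{eq:taylor}, its Kolmogorov distance from $\mathcal N(x,\sigma^2)$ is therefore $O(\gamma/x+\gamma x+\gamma)=O(\gamma x)$.

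The function $\psi$ has total variation $2$, and its mean under $\mathcal N(x,\sigma^2)$ is $e^{v^2/2}\tail(v)$. Hence
\[
\E_\theta[\psi(Z)]\le e^{v^2/2}\tail(v)+O(\gamma x)\le e^{v^2/2}\tail(v)\bigl(1+O(\gamma x^2)\bigr).
\]
The last step uses the standard bound $\tail(v)\ge\phi(v)\,v/(1+v^2)$. Since $\tail(v)\le\tail(x)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pool}}
Put $c=1261+1152C_0$ and $C_1=c+6$. We then take $\eps_0$ small enough, in terms of these constants and $\gamma_0$, for the inequalities below. It suffices to treat $\eps\le\eps_0$. For larger $\eps$ the algorithm runs with tolerance $\eps_0$, and its cost $O(z_\delta^2+\log n)$ is absorbed by $C$. Write $z=z_\delta$.

\paragraph{Number of calls.}
The initial test makes at most $B$ calls. The loop makes at most $\sum_{i\le T}(Y_i+1)\le k+B+T_{\max}$ calls. $\mathsf{Locate}$ makes $O(\log n+\log(1/(\eps\delta)))$ calls. Each of $B$, $T_{\max}$ and $\log(1/(\eps\delta))$ is $O(z^2\eps^{-3/2})$. This gives the stated bound on every run.

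\paragraph{One cell.}
If $N<B$, the output is exact. Assume $N\ge B$ and condition on a successful output $j$ of $\mathsf{Locate}$. Then $2^j\ge1/(4\eps)\ge6/\sqrt\eps>2^s$, so $m=j-s$. The mean cell size $\mu=2^{-m}N$ satisfies
\[
\eps^{-1/2}\le\mu\le24\,\eps^{-1/2},\qquad B-\mu\ge1/(2\eps).
\]
Let $X$ be the number of solutions in one cell, and let $Y=\min\{X,B\}$ and $\nu=\E[Y]$. By $3$-wise independence, $X$ has the first three moments of a binomial variable with parameters $N$ and $p=2^{-m}$. So $\Var[X]\le\mu$ and $\E(X-\mu)^3=Np(1-p)(1-2p)\le\mu$. Since $X\ge0$, we also have $\E(\mu-X)_+^3\le\mu\Var[X]\le\mu^2$. Consequently
\[
\E|X-\mu|^3=\E(X-\mu)^3+2\,\E(\mu-X)_+^3\le3\mu^2.
\]
This controls the bias caused by truncation:
\begin{equation}\label{eq:bias}
0\le\mu-\nu=\E(X-B)_+\le\frac{\E|X-\mu|^3}{(B-\mu)^2}\le12\eps^2\mu^2\le288\,\eps^{3/2}\mu.
\end{equation}
Moreover $|Y-\mu|\le|X-\mu|$, so
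\begin{equation}\label{eq:Ymom}
\Var[Y]\le\mu,\qquad\E|Y-\nu|^3\le8\,\E|Y-\mu|^3\le24\mu^2.
\end{equation}

\paragraph{Reduction to two fixed sums.}
Extend $Y_1,Y_2,\dots$ to an infinite i.i.d.\ sequence with partial sums $S_t$. Let
\[
t_-=\Bigl\lfloor\frac k{(1+\eps)\mu}\Bigr\rfloor,\qquad t_+=\Bigl\lfloor\frac{(1+\eps)k}\mu\Bigr\rfloor,\qquad\Delta=(1-630\sqrt\eps)\,\eps k.
\]
Over-estimation implies $T\le t_-<T_{\max}$, and hence $S_{t_-}\ge k$. Under-estimation implies $T>t_+$, and hence $S_{t_+}<k$.

Each event requires a deviation of at least $\Delta$ from the mean. For the first, $k-t_-\nu\ge\eps k/(1+\eps)\ge\Delta$. For the second, $k\ge4/(9\eps^2)$ gives $\mu\le54\eps^{3/2}k$. Together with~\eqref{eq:bias} and $t_+\mu\le2k$, this yields
\[
t_+\nu-k=(t_+\mu-k)-t_+(\mu-\nu)\ge\eps k-\mu-576\,\eps^{3/2}k\ge\Delta.
\]

\paragraph{The two tails.}
Put $V=(1+\eps)k$, $x=\Delta/\sqrt V$ and $\gamma=576\sqrt\eps$. Then $x^2\ge(1-1261\sqrt\eps)\eps^2k$. For small $\eps_0$, it follows that
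\begin{equation}\label{eq:slack}
(1-2C_0\gamma)\,x^2\ge(1-c\sqrt\eps)(1+C_1\sqrt\eps)\,z^2\ge(1+5\sqrt\eps)\,z^2.
\end{equation}
In particular $x\ge z>2/3$.

Let $W_i=(Y_i-\nu)/\sqrt V$ when $t=t_-$, and $W_i=(\nu-Y_i)/\sqrt V$ when $t=t_+$. In both cases $t\mu\le V$. By~\eqref{eq:Ymom} and $\Delta/V\le\eps$,
\[
t\Var[W_1]\le1,\qquad x|W_1|\le\frac{B\Delta}V\le2,\qquad x\,t\,\E|W_1|^3\le\frac{24\mu\Delta}V\le\gamma.
\]
So Lemma~\ref{lem:tail} applies. By~\eqref{eq:gauss} and~\eqref{eq:slack}, each of the two events has probability at most
\[
e^{C_0\gamma x^2}\tail(x)\le e^{-((1-2C_0\gamma)x^2-z^2)/2}\,\tail(z)\le e^{-10\sqrt\eps/9}\,\frac\delta2\le(1-\sqrt\eps)\frac\delta2.
\]
Adding the probability $\sqrt\eps\,\delta$ that $\mathsf{Locate}$ fails gives a total of at most $\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We first compare the logarithm of a Gamma variable with a Gaussian.

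\begin{lemma}\label{lem:gamma}
Let $\Gamma$ have a Gamma distribution with shape $k>0$ and any rate. For every interval $J$ of length $2\ell>0$, we have $\Pr[\ln\Gamma\notin J]\ge2\tail(\ell\sqrt k)$.
\end{lemma}

\begin{proof}
After a translation, $\ln\Gamma$ has the unimodal density $f(y)=c_k\exp(-k(e^y-1-y))$. For $s>0$, let $J_s$ be the interval of length $2s$ centered at $\ln(s/\sinh s)$. At both of its endpoints, $e^y-1-y$ equals
\[
h(s)=s\coth s-1+\ln\frac{\sinh s}s.
\]
So $J_s$ is a superlevel set of $f$, and its mass $P(s)$ is the largest among intervals of length $2s$. Since $f$ has equal values at the endpoints, $P'(s)=2c_ke^{-kh(s)}$. Also $P(0+)=0$ and $P(\infty)=1$, so $P'$ is a probability density on $(0,\infty)$.

Differentiation gives
\[
s-h'(s)=s\coth^2s-2\coth s+\frac1s=\frac{(s\coth s-1)^2}s\ge0.
\]
Hence the ratio of $P'(s)$ to the half-normal density $2\sqrt k\,\phi(s\sqrt k)$ is nondecreasing. A nondecreasing density ratio implies stochastic domination. Therefore $1-P(\ell)\ge2\tail(\ell\sqrt k)$.
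\end{proof}

Now fix a counter that is $(\eps,\delta)$-correct when the solver returns uniformly random witnesses. Every subset of $\{0,1\}^n$ is the solution set of a CNF formula, so we may work with sets. We may assume that the expected number of calls is finite on every set.

\paragraph{The random instance.}
Draw $\lambda$ from the exponential distribution with mean $\eta^2/3$. Given $\lambda$, put each point of $\{0,1\}^n$ into a set $S$ independently with probability $p=1-e^{-\lambda}$.

Each of the events $\lambda>\eta$ and $\lambda<\eta^3/9$ has probability at most $\eta/3$. Outside these events, $\lambda e^{-\eta/2}\le p\le\lambda$ and $p\ge\eta^3/18$. For such $\lambda$, Chebyshev's inequality gives
\[
\Pr\Bigl[\bigl||S|-2^np\bigr|>\tfrac\eta4\,2^np\ \Big|\ \lambda\Bigr]\le\frac{16}{\eta^22^np}\le\frac{288}{\eta^52^n}\le\frac\eta3.
\]
Thus $e^{-\eta}\le|S|/(2^n\lambda)\le e^\eta$ with probability at least $1-\eta$. Let $\widehat\lambda$ be the output of the counter divided by $2^n$, and put $\ell=\ln(1+\eps)+\eta$. Correctness implies
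\begin{equation}\label{eq:bayes}
\Pr\bigl[\lambda\notin[e^{-\ell}\widehat\lambda,e^\ell\widehat\lambda]\bigr]\le\delta+\eta.
\end{equation}

\paragraph{Simulating the solver.}
Given $\lambda$, let $E_1,E_2,\dots$ be i.i.d.\ exponential variables of rate $\lambda$. Form a bit string consisting of $\lfloor E_1\rfloor$ zeros, a one, $\lfloor E_2\rfloor$ zeros, a one, and so on. Given $\lambda$, these bits are i.i.d.\ with mean $p$.

To answer a call $A$, scan $A$ in a fresh uniformly random order and return the first member of $S$, if there is one. When a point is scanned for the first time in the whole run, decide its membership by the next unused bit. When the counter halts, decide the remaining points by further bits. By the principle of deferred decisions, this produces the correct joint law of $\lambda$, $S$ and the run.

Each call consumes at most one new one, and reads no bit after it. So the first $j$ answers are determined by $E_1,\dots,E_j$ and by $\omega$, where $\omega$ collects the coins of the counter and the randomness of the scanning orders. Here $\omega$ is independent of $\lambda$ and of the $E_i$. The number $T$ of calls is therefore a stopping time for $\mathcal F_j=\sigma(\omega,E_1,\dots,E_j)$, and $\widehat\lambda$ is $\mathcal F_T$-measurable.

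\paragraph{The posterior.}
Given $\mathcal F_j$, the density of $\lambda$ is proportional to
\[
\lambda^j\exp\bigl(-\lambda(3/\eta^2+E_1+\dots+E_j)\bigr).
\]
This is a Gamma law with shape $j+1$. Apply Lemma~\ref{lem:gamma} on each event $\{T=j\}\in\mathcal F_j$ and sum over $j$. With~\eqref{eq:bayes}, we obtain
\[
\delta+\eta\ge\E\bigl[2\tail(\ell\sqrt{T+1})\bigr]\ge2\tail\bigl(\ell\sqrt{\E[T]+1}\bigr).
\]
The second step is Jensen's inequality. It applies because the derivative of $y\mapsto2\tail(\ell\sqrt y)$ is $-\ell\,\phi(\ell\sqrt y)/\sqrt y$, which is increasing. Hence $\E[T]\ge z_{\delta+\eta}^2/\ell^2-1$. For some fixed $S$, the expected number of calls is at least this average.

\paragraph{The special case.}
For $\eps\le1$ and $\delta\le1/2$, take $\eta=\eps^2\delta/4$. The condition on $n$ becomes the stated one. Since $\ln(1+\eps)\le\eps-\eps^2/6$, we have $\ell\le\eps$. By~\eqref{eq:gauss}, $z_{\delta+\eta}^2\ge z_\delta^2-2\ln(1+\eta/\delta)\ge z_\delta^2-\eps^2/2$. So the bound is at least $z_\delta^2/\eps^2-3/2$.\qed

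\section{Proofs for Section~\ref{sec:compare}}
\subsection{Proof of Proposition~\ref{prop:flex}}
We use two definitions from~\cite[\S4 and Appendix~A]{LTPX}. The over-estimation bound $p_U$ is a sum of nonnegative terms. The last term equals $1$ unless $A:=a_U2^{k_U^\uparrow}<1$, in which case it is at least $1/(1+\eps^2A\cdot\thresh/2)$. The iteration rule chooses an odd $t$ for which, in particular, $\Pr[\mathrm{Bin}(t,p_U)\ge(t+1)/2]\le\delta$.

Put $x=\eps^2\thresh/2$ and $p=1/(1+x)$. Then $p\le p_U<1/2$, so $x>1$. Keeping one term of the binomial tail gives
\[
\delta\ge\binom t{(t+1)/2}p^{(t+1)/2}(1-p)^{(t-1)/2}\ge\frac1{(t+1)\sqrt x}\Bigl(\frac{4x}{(1+x)^2}\Bigr)^{t/2}.
\]
The function $0.12x-\ln((1+x)^2/(4x))$ is positive on $[1,\infty)$. Indeed, it equals $0.12$ at $x=1$, and its derivative has the sign of $3x^2-22x+25$. Its only interior local minimum is at $x=(11+\sqrt{46})/3$, where its value exceeds $0.006$.

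Therefore $\ln(1/\delta)\le0.06\,tx+\ln((t+1)\sqrt x)$. Since $y=2tx\ge(t+1)\sqrt x$, the right side is at most $0.03y+\ln y$.\qed

\subsection{Proof of Proposition~\ref{prop:numbers}}\label{app:numbers}
By Theorem~\ref{thm:sound}, it suffices to give valid assignments with $\sqrt2\rho^t\le0.001$. This inequality holds whenever $t\ln(1/\rho)\ge7.255$.

\paragraph{The case $\eps=0.8$.}
Take
\[
K=5,\quad u_0=0.81,\quad w=5.3,\quad\rho=\frac{4.306}{5.3},\quad a=-0.3,\quad\alpha(u)=\sqrt{(u+0.3)^2+u}.
\]
Then $b=5$ and $35\ln(1/\rho)>7.269$. On $[0.81,1.62]$ we have $1.429<\alpha<2.304$. So $\varphi_1$ holds, and $\varphi_2$ holds with equality. Condition $\varphi_3$ says that
\[
f(u):=\alpha(u)+\sqrt{D(5,\nu)}\le4.306,\qquad\text{where }\nu=3.24u.
\]
We show that $f$ is convex. It is continuously differentiable, since both branches of $D(5,\cdot)$ have value $5$ and slope $-1$ at $\nu=4$. We have $\alpha''=-0.55/\alpha^3>-0.19$. The second derivative of $\sqrt D$ in $\nu$ is $4.75D^{-3/2}$ on the first branch and $3.75(1+\nu)^{-5/2}$ on the second. Since $D<8.27$ and $1+\nu<6.25$, both exceed $0.038$. Hence $f''>3.24^2\cdot0.038-0.19>0$ on both branches.

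It remains to check the endpoints:
\begin{align*}
f(0.81)&<\sqrt{2.0421}+\sqrt{8.2679}<1.4291+2.8755<4.306,\\
f(1.62)&=\sqrt{5.3064}+5/\sqrt{6.2488}<2.3036+2.0003<4.306.
\end{align*}

\paragraph{The case $\eps=0.4$.}
Take $K=11$, $u_0=2.75$, $w=8.64$ and $\rho=5/6$. Then $40\ln(1/\rho)>7.29$. Writing $d=u-2.75\in[0,2.75]$, take
\[
a=0.25+0.767d,\qquad\alpha=3+0.361d.
\]
Then $b=8.89+0.767d<11$ and $\beta=4.2-0.361d>0$, so $\varphi_1$ holds. Condition $\varphi_2$ follows from
\[
\alpha^2-(u-a)^2-u=0.001d+0.076032d^2\ge0.
\]
For $\varphi_3$, put $\nu=1.96u=5.39+1.96d$. We have
\[
\beta^2-(b-\nu)^2-\nu=d\,(3.3586-1.292928d).
\]
This is nonnegative for $d\le2.5$, so~\eqref{eq:D} gives $\varphi_3$ in that range.

For $2.5\le d\le2.75$ we have $\nu>b-1$, so $\varphi_3$ reads $\beta\sqrt{1+\nu}-b\ge0$. The left side is concave in $d$: the function $b$ is affine, $\beta$ is positive, affine and decreasing, and $\sqrt{1+\nu}$ is concave and increasing. Its value exceeds $0.27$ at $d=2.5$ and exceeds $0.008$ at $d=2.75$. Hence $\varphi_3$ holds throughout.\qed

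\end{document}
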